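\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Price-and-Choose Risk Sharing beyond Weak$^\ast$ Continuity:\\ The Role of Norm-Compact Normalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ogaku} shows that the price-and-choose (P\&C) mechanism of \citet{en} fully implements optimal risk sharing on a weak$^\ast$-compact menu. That result assumes concave, weak$^\ast$-continuous monetary utilities and prices with mean zero under a full-support measure. We give an exact criterion for every normalizing measure. With monetary utilities, a weak$^\ast$-compact menu, separable $L^1$ and continuous prices, a pure subgame-perfect equilibrium exists if and only if welfare attains its maximum and the total utility of every final segment of followers is upper semicontinuous, with a continuous restriction to the support of the measure. Implementation is then full. Under full support, continuity of the followers' utilities is therefore necessary.

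When the support is norm compact, upper semicontinuity suffices. Moreover, a fixed class of Lipschitz prices then works on any menu of bounded allocations, for all monotone utilities that are continuous and strictly increasing in cash. Concavity and cash invariance are not needed. The equilibrium outcomes are exactly the Pareto optima that leave each follower at her benchmark level. Norm compactness is sharp on the compact menus above: without it, for some order of play, no class of prices yields an equilibrium with the benchmark payoffs for all concave monetary utilities with the Fatou property.
\end{abstract}

\section{Introduction}

The members of an insurance pool have to divide a loss that they cannot pass on. They know one another's preferences, but whoever writes the rules of the pool does not. The rules should lead to an efficient division whether a member uses expected shortfall, value at risk, expected utility or a model of ambiguity.

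The price-and-choose (P\&C) mechanism of \citet{en}, hereafter EN, is a candidate for such rules. Each player in turn quotes to the next a price for every allocation, and the last player picks the allocation. Prices must average to zero. \citet{ogaku} carries P\&C from finite menus to weak$^\ast$-compact menus of bounded random allocations, taking the average under a measure $\mu$ of full support. Theorems~2--4 of that paper give full implementation for concave monetary utilities that are weak$^\ast$-continuous on the menu. Standard convex risk measures, however, are in general only weak$^\ast$-semicontinuous, and expected utility is in general not monetary. Does P\&C work for these preferences?

The answer depends on the support $S$ of $\mu$. We prove three theorems, all for pure-strategy equilibria and complete information.

Theorem~\ref{thm:cont} keeps Ogaku's compact menus and continuous prices and allows any $\mu$. For monetary utilities it gives necessary and sufficient conditions for an equilibrium to exist, and shows that existence implies full implementation. Ogaku's implementation theorem is contained in the case of full support. In that case the followers' utilities \emph{must} be weak$^\ast$-continuous. On Ogaku's menu for a pure loss, with an atomless probability space, there is then no equilibrium if one law-invariant follower distinguishes between two shares with the same expected loss. If instead $S$ is norm compact, the same menu and the same kind of prices give full implementation for all concave monetary utilities with the Fatou property.

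Theorem~\ref{thm:lip} keeps $S$ norm compact and uses Lipschitz prices. It covers every monotone utility that is continuous and strictly increasing in cash, every probability space, and every menu of bounded allocations. In particular the menu may be the whole attainable set, so that efficiency is no longer relative to a restricted family of contracts. An equilibrium exists exactly when the target set of Pareto optima is nonempty.

Theorem~\ref{thm:sharp} shows that, on a compact menu, the restriction on $S$ cannot be avoided by another choice of prices. If $S$ is not norm compact, then for some order of play no class of schedules, continuous or not, delivers the usual P\&C payoffs for all concave monetary utilities with the Fatou property.

The reason the support matters is the following. In EN's and Ogaku's equilibria, the posted price makes the followers indifferent over the whole menu, so it inherits every discontinuity of their utilities. But the zero-mean constraint forces indifference only on $S$. Elsewhere the price has merely to lie above their willingness to pay and to touch it at the intended allocation. Monetary utilities are automatically continuous on a norm-compact set, and this leaves room for a regular price.

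We also apply these results to smooth ambiguity with an arbitrary attitude to ambiguity, and to the auction for the first move.

\subsection{Related Literature}

\subsubsection{Optimal risk allocations}
\citet{borch} and \citet{wilson} describe efficient sharing rules under expected utility. For law-invariant concave monetary utilities on an atomless standard probability space, total utility attains its maximum over all attainable allocations \citep{jst08,fs08}. Such utilities have the Fatou property \citep{jst06,svindland}. \citet{bl} study the division of the gains from pooling as a cooperative game. Our Lemma~\ref{lem:collapse} is akin to the collapse-to-the-mean results of \citet{bellini}, with weak$^\ast$ continuity on an order interval as its hypothesis.

\subsubsection{Price-and-choose and sequential implementation}
\citet{mr} show that general stage mechanisms implement a wide range of rules when there is a divisible private good. Our question is how far one simple mechanism reaches. The closest work is \citet{ogaku}, whose model we adopt. The mechanism, the induction over players and the use of small discounts to control tie-breaking are due to EN, who work with finite menus. They also treat outside options and non-quasi-linear utility; in the arXiv version of their paper the latter result (Proposition~3) concerns two players with additively separable utilities. \citet{funaki} add a right to reject prices, again on a finite menu. \citet{en26} use a full-support measure on a compact policy space in a different mechanism, for two agents with continuous preferences and without transfers. When $\mu$ is a point mass, P\&C resembles a chain of take-it-or-leave-it offers with a default, and the intuition for efficiency is the familiar one.

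\subsubsection{Willingness to pay and fair division}
To dispense with cash invariance we use the benefit function of \citet{luenberger}. Our prices come from the insertion theorem of \citet{katetov} and \citet{tong} and from the extension formula of \citet{mcshane}. Our fairness notion is an averaged form of egalitarian equivalence \citep{ps}. The idea of reaching such allocations by auctioning the proposer's role is that of \citet{crawford} and \citet{demange}.

\medskip
Section~\ref{sec:prelim} sets out the model and Section~\ref{sec:pc} proves the three theorems. Section~\ref{sec:priors} treats multiple priors, Section~\ref{sec:auction} treats the auction, and Section~\ref{sec:concl} concludes.

\section{Preliminaries: Preferences, menus and benchmarks}\label{sec:prelim}

\subsection{Primitives}
Let $(\Omega,\mathcal F,\Pb)$ be a probability space. Players $1,\dots,n$, with $n\ge2$, hold positions $X_i\in L^\infty$, and $X:=\sum_iX_i$. Players $2,\dots,n$ are the \emph{followers}. Put
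\[
\mathbb A(X):=\Big\{\xi\in(L^\infty)^n:\sum_i\xi_i=X\Big\},\qquad \|\xi\|:=\sum_i\|\xi_i\|_\infty .
\]

\begin{definition}[Utilities]
A function $U:L^\infty\to\R$ is \emph{admissible} if it is monotone and $t\mapsto U(Y+t)$ is continuous and strictly increasing on $\R$ for each $Y$. It is \emph{monetary} if it is monotone and $U(Y+t)=U(Y)+t$ for all $Y$ and $t$. It is a \emph{Fatou utility} if it is monetary, concave and weak$^\ast$ upper semicontinuous (usc).
\end{definition}

Throughout, player $i$ has an admissible utility $U_i$, and utilities are common knowledge. Monetary utilities are admissible, and we do not require them to be concave. For concave ones, weak$^\ast$ upper semicontinuity is equivalent to the usual Fatou property \citep[Section~4.3]{foellmer}. Expected utility $\E_Q[u(Y)]$, with $Q\ll\Pb$ and $u:\R\to\R$ continuous and strictly increasing, is also admissible.

If $\|Y-Z\|_\infty\le\varepsilon$, then $U(Y-\varepsilon)\le U(Z)\le U(Y+\varepsilon)$. Hence admissible utilities are norm continuous and monetary utilities are $1$-Lipschitz.

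\subsection{Menus and normalizations}
A \emph{menu} is any nonempty set $K\subset\mathbb A(X)$. We speak of a \emph{compact menu} when $K$ is weak$^\ast$-compact and $L^1$ is separable. Such a menu is norm bounded, and its weak$^\ast$ topology is given by a metric $d\le1$. Unless the norm is mentioned, topological terms refer to the weak$^\ast$ topology. The leading example is
\[
\Delta_X:=\{\xi\in\mathbb A(X):\ \xi_iX\ge0\text{ and }\xi_i1_{\{X=0\}}=0\text{ for all }i\},
\]
which is weak$^\ast$-compact \citep[Lemma~1]{ogaku}.

A \emph{normalization} is a Borel probability measure $\mu$ on a compact metrizable set $S\subset K$, with support $S$. The \emph{mean} of a function on $K$ is its $\mu$-integral. On a compact menu every Borel probability measure is a normalization, and full support means $S=K$.

If $S$ is norm compact, its norm and weak$^\ast$ topologies coincide. Examples are measures with finite support and the uniform measure on the proportional allocations $(\alpha_1X,\dots,\alpha_nX)$, with $\alpha$ in the unit simplex. Norm compactness of $S$ does not restrict the allocations that can be chosen.

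\subsection{Efficiency and benchmark levels}

\begin{lemma}[Willingness to pay]\label{lem:wtp}
For $Y,Z\in L^\infty$ there is a unique number $\pi_i(Y,Z)$ with $U_i(Y-\pi_i(Y,Z))=U_i(Z)$. It has the following properties.
\begin{itemize}
\item[(i)] For $t\in\R$, $U_i(Y-t)-U_i(Z)$ has the sign of $\pi_i(Y,Z)-t$.
\item[(ii)] $\essinf(Y-Z)\le\pi_i(Y,Z)\le\esssup(Y-Z)$, and $\pi_i(\cdot,Z)$ is monetary.
\item[(iii)] $\pi_i(Y,Z')-\pi_i(Y,Z)$ has the sign of $U_i(Z)-U_i(Z')$, and $t\mapsto\pi_i(Y,Z+t)$ is continuous.
\end{itemize}
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:wtp}.} Signs take the values $+$, $0$ and $-$.

\medskip
Define player $i$'s \emph{surplus} from a position $Z$ by
\[
\sigma_i(Z):=-\int_S\pi_i(s_i,Z)\,d\mu(s).
\]
This is the average amount of cash that must be added to a reference share $s_i$ to make it as good as $Z$. The definition requires the integrands to be Borel. They are continuous when $S$ is norm compact, and in other cases we verify measurability before using $\sigma_i$.

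By Lemma~\ref{lem:wtp}(iii), $\sigma_i$ represents the same preference as $U_i$. On constants, $\sigma_i$ is strictly increasing, is continuous by dominated convergence, and satisfies $|\sigma_i(t)-t|\le\sup_{s\in S}\|s\|$. It therefore has a continuous increasing inverse $t\mapsto r_i(t)$ on $\R$. We call $r_i:=r_i(0)$ the \emph{benchmark} of player $i$, and set
\[
b_i(\xi):=\pi_i(\xi_i,r_i),\qquad B_k:=\sum_{j\ge k}b_j,\qquad W_k(\xi):=\sum_{j\ge k}U_j(\xi_j),
\]
with $B_{n+1}=W_{n+1}=0$. Every $B_k$ has mean zero. If $U_i$ is monetary and $\Avg_i:=\int U_i(s_i)\,d\mu(s)$, then
\begin{equation}\label{eq:monetary}
\pi_i(Y,Z)=U_i(Y)-U_i(Z),\qquad\sigma_i=U_i-\Avg_i,\qquad b_i(\xi)=U_i(\xi_i)-\Avg_i .
\end{equation}

Let $D_0:=\{c\in\R^n:\sum_ic_i=0\}$. Allocations after transfers form the set $K+D_0$, and Pareto optimality always refers to this set. The target set is
\[
\mathcal E:=\{\zeta\in K+D_0:\ \zeta\text{ is Pareto optimal and }\sigma_j(\zeta_j)=0\text{ for all }j\ge2\}.
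\]

\begin{proposition}[The target set]\label{prop:target}
Let $\xi\in K$ and $c\in D_0$. Then $\xi+c\in\mathcal E$ if and only if $c_j=-b_j(\xi)$ for all $j\ge2$ and $\xi$ maximizes $y\mapsto U_1(y_1+B_2(y))$ over $K$.
\end{proposition}
\begin{proof}
For $y\in K$ and $c'\in D_0$, the surplus $\sigma_j(y_j+c_j')$ has the sign of $c_j'+b_j(y)$. So if all followers have nonnegative surplus at $y+c'$, then $c_1'\le B_2(y)$, with equality exactly when all these surpluses vanish.

Suppose that $(\xi,c)$ satisfies the stated conditions and that everyone weakly prefers $y+c'$. Then
\[
U_1(\xi_1+B_2(\xi))\le U_1(y_1+c_1')\le U_1(y_1+B_2(y))\le U_1(\xi_1+B_2(\xi)).
\]
Equality holds throughout, so $c_1'=B_2(y)$ and nobody is strictly better off.

Conversely, let $\xi+c\in\mathcal E$. Zero surpluses give $c_j=-b_j(\xi)$. A point $y$ with a larger value of the objective, combined with the transfers $-b_j(y)$ to the followers, would Pareto dominate $\xi+c$.
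\end{proof}

For monetary utilities, $\mathcal E$ thus consists of all maximizers of welfare $W_1$, with transfers that give each follower $j$ the payoff $\Avg_j$. These are the outcomes obtained by \citet{ogaku}.

\section{Price-and-Choose with a general normalization}\label{sec:pc}

A \emph{price class} is a nonempty set $P$ of real functions on $K$ that are $\mu$-integrable with mean zero. In the order $i=1,\dots,n-1$, player $i$ observes the earlier moves and posts $p^{i+1}\in P$. Player $n$ then observes all prices and selects $\xi\in K$. With $p^1=p^{n+1}=0$, player $i$ receives the transfer $c_i=p^{i+1}(\xi)-p^i(\xi)$ and the payoff $U_i(\xi_i+c_i)$. The \emph{outcome} is $(\xi,c)$. We abbreviate pure-strategy subgame-perfect Nash equilibrium to SPNE.

\begin{definition}
P\&C \emph{fully implements} $\mathcal E$ if its set of SPNE outcomes equals $\{(\xi,c)\in K\times D_0:\xi+c\in\mathcal E\}$.
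\end{definition}

\subsection{Backward induction with many players}

The subgame in which player $k$ is to move depends on the past only through $p=p^k$. Denote it by $\Gamma_k(p)$, and let $O_k(p)$ be the set of allocations selected in its SPNE. Define
\begin{gather*}
\Phi_k(\xi;p):=U_k\big(\xi_k-p(\xi)+B_{k+1}(\xi)\big),\qquad M_k(p):=\arg\max_{\xi\in K}\Phi_k(\xi;p),\\
F_{k,Z}(\xi):=\pi_k(\xi_k,Z)+B_{k+1}(\xi)\qquad(Z\in L^\infty).
\end{gather*}
Then $O_n=M_n$ and $F_{k,r_k}=B_k$. By Lemma~\ref{lem:wtp}(i),
\begin{equation}\label{eq:sign}
\Phi_k(\xi;p)-U_k(Z)\quad\text{has the sign of}\quad F_{k,Z}(\xi)-p(\xi).
\end{equation}

\begin{lemma}[One stage]\label{lem:step}
Let $2\le k\le n$, and let $\sigma_k,\dots,\sigma_n$ be defined. Assume:
\begin{itemize}
\item[(A)] $O_k(q)=M_k(q)\ne\varnothing$ for every $q\in P$;
\item[(B)] for every $x\in K$ and $\delta>0$, some $q\in P$ satisfies $M_k(q)=\{x\}$ and $q(x)\ge B_k(x)-\delta$.
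\end{itemize}
Then $\Gamma_{k-1}(p)$ has an SPNE in which player $k-1$ posts $q\in P$ and $x$ is selected if and only if
\begin{equation}\label{eq:step}
x\in M_{k-1}(p),\qquad q\ge B_k\text{ on }K,\qquad q(x)=B_k(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $q\in P$ and $y\in M_k(q)$. Since $q$ and $B_k$ have the same mean, $q(s)\le B_k(s)$ for some $s\in S$. Applying \eqref{eq:sign} with $Z=r_k$, we get $\Phi_k(y;q)\ge\Phi_k(s;q)\ge U_k(r_k)$ and then $q(y)\le B_k(y)$. If $q(y)=B_k(y)$, the maximum of $\Phi_k(\cdot;q)$ equals $U_k(r_k)$, and \eqref{eq:sign} gives $q\ge B_k$ on $K$. Thus the payoff of player $k-1$ satisfies
\begin{equation}\label{eq:upper}
U_{k-1}\big(y_{k-1}-p(y)+q(y)\big)\le\Phi_{k-1}(y;p),
\end{equation}
and equality implies $q(y)=B_k(y)$ and $q\ge B_k$.

Consider an SPNE in which she posts $q$ and $x$ is selected. By (A), $x\in M_k(q)$. By (A) and (B), for any $z\in K$ and $\delta>0$ she has a deviation worth at least $U_{k-1}(z_{k-1}-p(z)+B_k(z)-\delta)$. Letting $\delta\downarrow0$ shows that her payoff is at least $\sup_z\Phi_{k-1}(z;p)$. Together with \eqref{eq:upper} for $y=x$, this gives \eqref{eq:step}.

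Conversely, assume \eqref{eq:step}. By \eqref{eq:sign} and (A), $x\in M_k(q)=O_k(q)$. After $q$, prescribe a continuation SPNE that selects $x$. After any other schedule, prescribe any continuation SPNE; one exists by (A). Posting $q$ yields $\max_z\Phi_{k-1}(z;p)$, and by \eqref{eq:upper} no other schedule yields more.
\end{proof}

\begin{lemma}[Touching prices]\label{lem:touch}
Let $\sigma_2,\dots,\sigma_n$ be defined, and let $\rho$ be a metric on $K$ that induces the weak$^\ast$ topology on $S$. Assume, for every $k\ge2$:
\begin{itemize}
\item[(M)] $M_k(q)\ne\varnothing$ for every $q\in P$;
\item[(T)] if $Z\in L^\infty$, $x\in K$, $\lambda\ge0$ and $g:=F_{k,Z}+\lambda\rho(\cdot,x)$ has mean zero, then some $q\in P$ satisfies $q\ge g$ on $K$ and $q(x)=g(x)$.
\end{itemize}
Then P\&C fully implements $\mathcal E$.
\end{lemma}
\begin{proof}
We first verify (B). Fix $k$, $x$ and $\delta$. If $S=\{x\}$, take $Z=r_k$ and $\lambda=1$. Otherwise $\int\rho(\cdot,x)\,d\mu>0$, and we take
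\[
Z:=x_k-b_k(x)+\delta,\qquad\lambda:=\sigma_k(Z)\Big/\int\rho(\cdot,x)\,d\mu .
\]
Here $U_k(Z)>U_k(r_k)$, so $\lambda>0$. Also $F_{k,Z}$ has mean $-\sigma_k(Z)$ and $F_{k,Z}(x)=B_k(x)-\delta$. In both cases $g$ has mean zero. The schedule $q$ from (T) satisfies $q(x)=F_{k,Z}(x)\ge B_k(x)-\delta$, and $q>F_{k,Z}$ away from $x$. By \eqref{eq:sign}, $M_k(q)=\{x\}$.

Next, (T) with $Z=r_k$ and $\lambda=0$ gives, for each $x$, a schedule $q\ge B_k$ with $q(x)=B_k(x)$. So if $O_k=M_k$, then (M) and Lemma~\ref{lem:step} give $O_{k-1}=M_{k-1}$. Starting from $O_n=M_n$, we reach $O_1(0)=M_1(0)$.

Along the path of an SPNE selecting $x$, Lemma~\ref{lem:step} gives $p^k(x)=B_k(x)$ for all $k\ge2$. Hence $c_j=-b_j(x)$ for $j\ge2$, and Proposition~\ref{prop:target} completes the proof.
\end{proof}

\subsection{Continuous prices: an exact criterion}

Let $K$ be a compact menu, and let $P^{\mathrm c}$ be the class of all weak$^\ast$-continuous functions on $K$ with mean zero. For $S=K$ this is the mechanism of \citet{ogaku}.

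\begin{theorem}[Continuous prices]\label{thm:cont}
Let $K$ be a compact menu, $\mu$ any normalization and $P=P^{\mathrm c}$.
\begin{itemize}
\item[(a)] Let all utilities be monetary. An SPNE exists if and only if
\begin{itemize}
\item[(C1)] $W_1$ attains its maximum on $K$,
\item[(C2)] $W_2,\dots,W_n$ are usc on $K$, and
\item[(C3)] the restrictions of $W_2,\dots,W_n$ to $S$ are continuous.
\end{itemize}
In that case P\&C fully implements $\mathcal E$. The SPNE allocations are then exactly the maximizers of $W_1$, and each follower $j$ obtains $\Avg_j$.
\item[(b)] Let the utilities be admissible. Suppose that for all $j\ge2$ and $t\in\R$ the map $\xi\mapsto U_j(\xi_j+t)$ is usc on $K$ and has a continuous restriction to $S$. Then P\&C fully implements $\mathcal E$. If the maps $\xi\mapsto U_1(\xi_1+t)$ are usc as well, then $\mathcal E\ne\varnothing$.
\end{itemize}
\end{theorem}

The proof uses three facts about semicontinuous functions.

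\begin{lemma}\label{lem:usc}
Let $f$ be a bounded function on a compact metric space $(K,d)$.
\begin{itemize}
\item[(i)] If $f$ is usc, $T\subset K$ is closed and $f|_T$ is continuous, then some continuous $h\ge f$ equals $f$ on $T$.
\item[(ii)] If $f$ is usc, it is the pointwise limit of a decreasing sequence of continuous functions.
\item[(iii)] If $f-h$ attains its maximum for every continuous $h$, then $f$ is usc.
\end{itemize}
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:usc}.}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
\emph{Step 1 (regularity).} Assume either the monetary case with (C2) and (C3), or the hypothesis of (b). We claim that $\sigma_2,\dots,\sigma_n$ are defined, and that each $F_{k,Z}$ with $k\ge2$ is bounded and usc on $K$ with a continuous restriction to $S$.

Boundedness follows from Lemma~\ref{lem:wtp}(ii). In the monetary case, $U_j(\xi_j)=W_j(\xi)-W_{j+1}(\xi)$ is continuous on $S$, and by \eqref{eq:monetary} $F_{k,Z}-W_k$ is constant. In case (b), Lemma~\ref{lem:wtp}(i) gives
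\[
\{\xi:\pi_j(\xi_j,Z)\ge t\}=\{\xi:U_j(\xi_j-t)\ge U_j(Z)\},
\]
and likewise with both inequalities reversed. So $\xi\mapsto\pi_j(\xi_j,Z)$ is usc on $K$ and continuous on $S$. The claim follows by summation.

\emph{Step 2 (sufficiency).} We apply Lemma~\ref{lem:touch} with $\rho=d$. The function $g$ in (T) is usc. Its restriction to $T=S\cup\{x\}$ is continuous, because $x$ either lies in $S$ or is isolated in $T$. Lemma~\ref{lem:usc}(i) gives a continuous $q\ge g$ that equals $g$ on $T$. It has mean zero, so (T) holds.

For (M), fix $q\in P^{\mathrm c}$ and put $C_y:=\{\xi:\Phi_k(\xi;q)\ge\Phi_k(y;q)\}$ for $y\in K$. By \eqref{eq:sign}, $C_y=\{F_{k,Z}\ge q\}$ with $Z=y_k-q(y)+B_{k+1}(y)$. The sets $C_y$ are thus closed, nonempty and totally ordered by inclusion. By compactness their intersection $M_k(q)$ is nonempty.

Hence P\&C fully implements $\mathcal E$. In the monetary case (C1) gives $\mathcal E\ne\varnothing$. Under the last hypothesis of (b), the functions $F_{1,Z}$ are usc too. The argument for (M) then gives $M_1(0)\ne\varnothing$, that is, $\mathcal E\ne\varnothing$.

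\emph{Step 3 (necessity).} Let the utilities be monetary and let an SPNE exist. Then every subgame has one. Fix $k\ge2$ and suppose that
\begin{equation}\label{eq:ind}
W_{k+1},\dots,W_n\text{ are usc}\quad\text{and}\quad O_k(q)=\arg\max_K(W_k-q)\text{ for all }q\in P^{\mathrm c}.
\end{equation}
This holds for $k=n$. We show that $W_k$ is usc, that $W_k|_S$ is continuous, and that \eqref{eq:ind} holds for $k-1$.

The sets $O_k(q)$ are nonempty, and every continuous function differs from a member of $P^{\mathrm c}$ by a constant. By Lemma~\ref{lem:usc}(iii), the bounded function $W_k$ is usc. The utilities of players $k,\dots,n$ are therefore Borel on $K$, so $\sigma_k,\dots,\sigma_n$ are defined. Moreover $B_k-W_k$ is constant and (A) holds.

To obtain (B), fix $x$ and $\delta$. By Lemma~\ref{lem:usc}(ii) and monotone convergence, some continuous $h_1\ge B_k$ has mean at most $\delta/2$. By Lemma~\ref{lem:usc}(i), some continuous $h_2\ge B_k$ equals $B_k$ at $x$. The function
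\[
h:=\min\{h_1,h_2\}+\tfrac\delta2\,d(\cdot,x)
\]
has mean at most $\delta$, and $h\ge B_k$ with equality exactly at $x$. So $q:=h-\int h\,d\mu$ is as required in (B).

Now apply Lemma~\ref{lem:step} to an SPNE of a subgame at stage $k-1$. It provides $q\in P^{\mathrm c}$ with $q\ge B_k$. Both functions have mean zero, so $\{q>B_k\}$ is $\mu$-null. This set is open because $B_k$ is usc, and so it does not meet $S$. Thus $B_k=q$ on $S$, and $W_k|_S$ is continuous.

Finally, Lemma~\ref{lem:usc}(i) with $T=S\cup\{x\}$ gives, for every $x$, a schedule in $P^{\mathrm c}$ that lies above $B_k$ and equals it at $x$. By Lemma~\ref{lem:step}, $O_{k-1}(p)=\arg\max_K(W_{k-1}-p)$ for all $p$.

Downward induction proves (C2) and (C3). It ends with $\arg\max_KW_1=O_1(0)\ne\varnothing$, which is (C1).
\end{proof}

To see what the criterion means under full support, we need one more fact.

\begin{lemma}\label{lem:collapse}
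Let $\Pb$ be atomless and $X\le0$. If $U$ is law invariant and weak$^\ast$-continuous on $\{Y:X\le Y\le0\}$, then on this set $U(Y)$ depends only on $\E[Y]$.
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:collapse}.}

\begin{corollary}[Full support]\label{cor:full}
Let $K$ be a compact menu, $S=K$ and $P=P^{\mathrm c}$, and let the utilities be monetary.
\begin{itemize}
\item[(i)] An SPNE exists if and only if $W_1$ attains its maximum and $\xi\mapsto U_j(\xi_j)$ is continuous on $K$ for every $j\ge2$.
\item[(ii)] Let $\Pb$ be atomless, $X\le0$ and $K=\Delta_X$. If some follower has a law-invariant utility that distinguishes between two of her feasible shares with equal expectation, there is no SPNE.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:cont}(a) with $S=K$. For (ii), let $j$ be that follower. Giving $Y$ to $j$, $X-Y$ to player~1 and zero to the others maps $\{Y:X\le Y\le0\}$ continuously into $\Delta_X$. If an SPNE existed, $U_j$ would be continuous on this set by (i), contrary to Lemma~\ref{lem:collapse}.
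\end{proof}

For example, if $X\neq0$ in (ii), a single follower with entropic utility $-\tau\log\E[e^{-Y/\tau}]$ rules out equilibrium. Choose $a>0$ and an event $C$ of positive probability on which $X\le-a$, and let $C'\subset C$ have half its probability. By Jensen's inequality she strictly prefers $-\frac a21_C$ to $-a1_{C'}$. Changing $\mu$ alone removes the difficulty.

\begin{corollary}[Norm-compact support]\label{cor:fatou}
Let $K$ be a compact menu, $S$ norm compact and $P=P^{\mathrm c}$. For all weak$^\ast$-usc admissible utilities, and in particular for all Fatou utilities, $\mathcal E$ is nonempty and P\&C fully implements it.
\end{corollary}
\begin{proof}
Admissible utilities are norm continuous, and the two topologies agree on $S$. Apply Theorem~\ref{thm:cont}(b).
\end{proof}

\subsection{Lipschitz prices: arbitrary menus and admissible utilities}

With continuous prices, condition (C2) is unavoidable. Another price class removes it, together with compactness of the menu.

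\begin{definition}[Surcharge schedules]
Let $S$ be norm compact. The class $P^{\mathrm s}$ consists of the functions
\[
p(\xi)=\min_{s\in S\cup\{x\}}\big\{v(s)+\kappa\|\xi-s\|\big\},\qquad\xi\in K,
\]
where $x\in K$, $\kappa\ge1$, and $v:S\cup\{x\}\to\R$ is $\kappa$-Lipschitz in norm with mean zero.
\end{definition}

Since $p=v$ on $S\cup\{x\}$, this is a price class, and it does not depend on the utilities. A player prices the reference allocations and one allocation of her own choosing, and levies a surcharge on departures from them. When $S$ is finite, her message is one allocation and finitely many numbers.

\begin{theorem}[Implementation for all admissible utilities]\label{thm:lip}
Let $K\subset\mathbb A(X)$ be any menu, $S$ norm compact and $P=P^{\mathrm s}$. Then P\&C fully implements $\mathcal E$ for every profile of admissible utilities. In particular, for monetary utilities the SPNE allocations are exactly the maximizers of $W_1$ on $K$.
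\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:touch} with $\rho(\xi,y)=\|\xi-y\|$. By Lemma~\ref{lem:wtp}(ii), $F_{k,Z}$ is $1$-Lipschitz, so the function $g$ in (T) is $(1+\lambda)$-Lipschitz. The schedule with data $x$, $\kappa=1+\lambda$ and $v=g|_{S\cup\{x\}}$ lies above $g$ and equals it at $x$. This proves (T).

For (M), let $q\in P^{\mathrm s}$ have data $(x,\kappa,v)$ and put $T=S\cup\{x\}$. Given $\xi\in K$, choose $s\in T$ with $q(\xi)=q(s)+\kappa\|\xi-s\|$. Almost surely,
\[
\xi_k+B_{k+1}(\xi)\le s_k+B_{k+1}(s)+\sum_{j\ge k}\|\xi_j-s_j\|_\infty\le s_k+B_{k+1}(s)+q(\xi)-q(s).
\]
Monotonicity of $U_k$ gives $\Phi_k(\xi;q)\le\Phi_k(s;q)$. The norm-continuous function $\Phi_k(\cdot;q)$ has a maximizer on the norm-compact set $T$, and this point therefore maximizes it on $K$.
\end{proof}

\begin{example}[Sharing with different beliefs]
Let $U_i(Y)=-\tau_i\log\E_{Q_i}[e^{-Y/\tau_i}]$, where $\tau_i>0$ and $\ell_i:=\log(dQ_i/d\Pb)\in L^\infty$. Put $\tau=\sum_i\tau_i$ and $\bar\ell=\sum_i\tau_i\ell_i/\tau$. H\"older's inequality gives $W_1\le-\tau\log\E[e^{\bar\ell-X/\tau}]$ on $\mathbb A(X)$. Equality holds exactly when the variables $\ell_i-\xi_i/\tau_i$ differ by constants, that is, on $\xi^\ast+D_0$ with
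\[
\xi_i^\ast=\frac{\tau_i}{\tau}X+\tau_i(\ell_i-\bar\ell).
\]
This is the classical combination of proportional shares and side bets \citep{wilson}. If some $\ell_i-\bar\ell$ is not almost surely constant on $\{X=0\}$, no allocation in $\Delta_X+D_0$ maximizes welfare over $\mathbb A(X)$.

Take $K=\mathbb A(X)$, and let $\mu$ be the point mass at $e=(X_1,\dots,X_n)$. By Theorem~\ref{thm:lip}, the SPNE allocations are those in $\xi^\ast+D_0$. By Lemma~\ref{lem:step}, one SPNE selects $\xi^\ast$ after the prices
\[
p^k(\xi)=\min\big\{\|\xi-e\|,\ W_k(\xi^\ast)-W_k(e)+\|\xi-\xi^\ast\|\big\},\qquad k=2,\dots,n .
\]
\end{example}

\subsection{Necessity of a norm-compact support}

One might hope to keep full support and admit discontinuous prices instead. The next theorem excludes this. A schedule that holds one type of player to her average utility can leave another type without a best response.

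\begin{theorem}[Characterization of normalizations]\label{thm:sharp}
For a normalization $\mu$ on a compact menu $K$, the following are equivalent.
\begin{itemize}
\item[(i)] The support $S$ is norm compact.
\item[(ii)] For every order of play and every profile of Fatou utilities, P\&C with prices $P^{\mathrm c}$ has an SPNE and fully implements $\mathcal E$.
\item[(iii)] For every order of play there is a price class such that, at every profile of Fatou utilities, some SPNE gives the last mover $j$ the payoff $\Avg_j$.
\end{itemize}
\end{theorem}
\begin{proof}
Corollary~\ref{cor:fatou} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows from \eqref{eq:monetary}. We assume that (i) fails and refute (iii).

\emph{Step 1 (the last mover).} Since $S$ is compact and metrizable but not norm compact, there are $y^m,y\in S$ with $y^m\to y$ weak$^\ast$ and $\inf_m\|y^m-y\|>0$. As $y_i^m-y_i=\sum_{l\ne i}(y_l-y_l^m)$, the norms $\|(y_i-y_i^m)^+\|_\infty$ cannot tend to zero for all $i$. After passing to a subsequence, there are $j$ and $\delta>0$ with
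\[
\essinf(y_j^m-y_j)<-2\delta\qquad\text{for all }m .
\]
Let player $j$ move last.

\emph{Step 2 (two utilities).} By separability of $L^1$, there is a sequence $(E_l)_{l\ge1}$ of events of positive probability that is dense among such events for the distance $\Pb(E\triangle E')$. Define
\begin{gather*}
A(Y):=\E[Y-y_j],\qquad I(Y):=\essinf(Y-y_j),\\
G(Y):=\sum_{l\ge1}2^{-l}\min\big\{A(Y),\,\E[Y-y_j\mid E_l]\big\},\\
U:=\tfrac12(A+I),\qquad V:=\tfrac12\big(G+\min\{A,I+\delta\}\big).
\end{gather*}
All five functions are concave and monetary. They are usc, because $I$ is the infimum of the continuous maps $\E[Y-y_j\mid E]$ over events with $\Pb(E)>0$, and $G-A$ is a sum of nonpositive continuous functions. So $U$ and $V$ are Fatou utilities. On norm-bounded sets the series converges uniformly, so $G$ is continuous there.

We have $G\le A$. If $G(Y)=A(Y)$, then $\E[(Y-y_j-A(Y))1_E]\ge0$ for every $E=E_l$, and by density for every event $E$. Then $Y-y_j$ is constant and $A(Y)=I(Y)$. Consequently
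\begin{equation}\label{eq:gap}
2(V-U)=(G-A)+\min\{A-I,\delta\}<\delta\qquad\text{on all of }L^\infty .
\end{equation}
For $\varepsilon>0$, the set
\[
N_\varepsilon:=\{s\in S:(A-I)(s_j)>\delta,\ (A-G)(s_j)<\varepsilon\}
\]
is open in $S$. It contains $y^m$ for large $m$, since $A(y_j^m)\to0$ and $G(y_j^m)\to0$. Hence $\mu(N_\varepsilon)>0$. On $N_\varepsilon$ we have $2(V-U)(s_j)>\delta-\varepsilon$.

\emph{Step 3 (no best response).} Suppose that a class $P$ satisfies (iii) for this order. Take a profile with $U_j=U$ and an SPNE giving $j$ the payoff $\bar U:=\int U(s_j)\,d\mu(s)$. Let $p\in P$ be the schedule she faces on the path. Then $U(\xi_j)-p(\xi)\le\bar U$ on $K$. The left side has mean $\bar U$, so equality holds $\mu$-almost everywhere. By \eqref{eq:gap},
\[
V(\xi_j)-p(\xi)<\bar U+\delta/2\qquad\text{for all }\xi\in K .
\]
For each $\varepsilon>0$, the left side exceeds $\bar U+(\delta-\varepsilon)/2$ at $\mu$-almost every point of $N_\varepsilon$. Its supremum is thus $\bar U+\delta/2$ and is not attained. When $U_j=V$, the subgame following $p$ has no equilibrium, so the game has no SPNE. This contradicts (iii).
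\end{proof}

\begin{remark}
The payoff requirement in (iii) is what ties the mechanism to $\mu$. The theorem makes no claim about price classes that leave the last mover more than her average utility.
\end{remark}

\section{Multiple priors}\label{sec:priors}

Let $\Lambda_i$ be a probability measure on a measurable space $\mathcal P_i$ of priors. For $\nu\in\mathcal P_i$, let $V_{i,\nu}$ be an admissible utility with $V_{i,\nu}(t)=t$ for constants $t$. Assume that $\nu\mapsto V_{i,\nu}(Y)$ is measurable for every $Y$. Given a continuous strictly increasing $\phi_i:\R\to\R$, set
\begin{equation}\label{eq:kmm}
U_i(Y):=\phi_i^{-1}\Big(\int_{\mathcal P_i}\phi_i\big(V_{i,\nu}(Y)\big)\,\Lambda_i(d\nu)\Big).
\end{equation}
When $V_{i,\nu}$ is an expected-utility certainty equivalent, this is the criterion of \citet{kmm}. Theorem~4 of \citet{ogaku} treats exponential $\phi_i$, compact $\mathcal P_i$, and concave monetary $V_{i,\nu}$ that are jointly continuous in allocation and prior. With a norm-compact support these restrictions can be dropped.

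\begin{corollary}[Smooth ambiguity]
Let $S$ be norm compact and let utilities be given by \eqref{eq:kmm}. On any menu, P\&C with prices $P^{\mathrm s}$ fully implements $\mathcal E$. If $K$ is a compact menu and every $V_{i,\nu}$ is weak$^\ast$-usc, then $\mathcal E\ne\varnothing$ and P\&C with prices $P^{\mathrm c}$ also fully implements it.
\end{corollary}
\begin{proof}
Since $|V_{i,\nu}(Y)|\le\|Y\|_\infty$, the utility $U_i$ is well defined. It is monotone and strictly increasing in cash, and it is continuous in cash by dominated convergence. So Theorem~\ref{thm:lip} applies.

Under the further assumptions, Fatou's lemma gives $\limsup_mU_i(\xi_i^m+t)\le U_i(\xi_i+t)$ whenever $\xi^m\to\xi$ in the metrizable space $K$. Continuity on $S$ follows from norm continuity. So Theorem~\ref{thm:cont}(b) applies.
\end{proof}

\section{Equal division of surplus}\label{sec:auction}

In $\mathcal E$ the followers have zero surplus. To remove this asymmetry we add EN's auction, with a deterministic tie-breaking rule so that preferences over lotteries play no part. The players simultaneously bid numbers $t_i\ge0$. The highest bidder $w$, with ties resolved by the lowest index, pays $t_w$ to each other player. P\&C is then played with $w$ first and the others in index order. The transfer vector of an outcome now includes the auction payments. Let
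\[
\mathcal E^{=}:=\{\zeta\in K+D_0:\ \zeta\text{ is Pareto optimal and }\sigma_1(\zeta_1)=\dots=\sigma_n(\zeta_n)\}.
\]

\begin{corollary}[First-mover auction]
Let $S$ be norm compact, and assume one of the following.
\begin{itemize}
\item[(a)] The utilities are monetary, $W_1$ attains its maximum on $K$, and $P=P^{\mathrm s}$.
\item[(b)] $K$ is a compact menu, the utilities are admissible, all maps $\xi\mapsto U_i(\xi_i+t)$ are usc on $K$, and $P$ is $P^{\mathrm c}$ or $P^{\mathrm s}$.
\end{itemize}
Then $\mathcal E^=\ne\varnothing$, and the SPNE outcomes are exactly the pairs $(\xi,c)$ with $\xi+c\in\mathcal E^=$. All of them give every player the same surplus $t^\ast\ge0$. For monetary utilities, $t^\ast=(\max_KW_1-\sum_i\Avg_i)/n$.
\end{corollary}
\begin{proof}
\emph{Step 1 (the common surplus).} Put $H_t(\xi):=\sum_i\pi_i(\xi_i,r_i(t))$. It is continuous and strictly decreasing in $t$, and $H_0$ has mean zero. We claim that $\max_KH_{t^\ast}=0$ for some $t^\ast\ge0$.

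For monetary utilities, $H_t=W_1-\sum_i\Avg_i-nt$. This gives the claim in case (a) and the formula for $t^\ast$. In case (b), the sets $K_t=\{H_t\ge0\}$ are closed, as in Step~1 of the proof of Theorem~\ref{thm:cont}, and they decrease in $t$. We have $K_0\ne\varnothing$, and $K_t=\varnothing$ for large $t$ by Lemma~\ref{lem:wtp}(ii). Let $t^\ast=\sup\{t:K_t\ne\varnothing\}$. By compactness $\bigcap_{t<t^\ast}K_t$ is nonempty, and $H_{t^\ast}\ge0$ on this set. A point with $H_{t^\ast}>0$ would contradict the definition of $t^\ast$. This proves the claim.

If $H_{t^\ast}(\xi)=0$, the transfers $c_i=-\pi_i(\xi_i,r_i(t^\ast))$ sum to zero and give everyone surplus $t^\ast$. If some $y+c'\in K+D_0$ gave everyone at least $t^\ast$ and someone more, then summing the inequalities $c_i'\ge-\pi_i(y_i,r_i(t^\ast))$ would yield $H_{t^\ast}(y)>0$. Hence
\begin{equation}\label{eq:star}
\text{if all surpluses are at least }t^\ast,\text{ then all equal }t^\ast .
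\end{equation}
It follows that $\mathcal E^=$ is the nonempty set of allocations in which every surplus equals $t^\ast$.

\emph{Step 2 (continuation play).} Suppose that $w$ wins with the bid $t$, and let $a\in D_0$ be the auction transfers. The continuation is P\&C for the utilities $U_i(\cdot+a_i)$. These satisfy the same assumptions and have the surplus functions $Z\mapsto\sigma_i(Z+a_i)-a_i$. By Theorems~\ref{thm:cont}(b) and~\ref{thm:lip}, the continuation has an SPNE, and its SPNE outcomes are the Pareto optima in which every $j\ne w$ has surplus $t$. For $t=t^\ast$ these form $\mathcal E^=$, by Step~1.

\emph{Step 3 (bidding).} A player who bids $t^\ast$ obtains surplus $t^\ast$ if she wins, and the winning bid $t\ge t^\ast$ if she loses. By \eqref{eq:star}, every SPNE therefore ends in $\mathcal E^=$.

Conversely, let everyone bid $t^\ast$. Follow these bids by a continuation SPNE with any desired outcome in $\mathcal E^=$, and follow other bids by any continuation SPNE. A player who lowers her bid still obtains $t^\ast$. A player who raises it gives all others more than $t^\ast$, and by \eqref{eq:star} she obtains less than $t^\ast$. So this profile is an SPNE.
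\end{proof}

\begin{remark}[Participation]
Suppose that $(X_1,\dots,X_n)\in K$ and that $\mu$ is the point mass there. Then $\sigma_i(Z)\ge0$ means $U_i(Z)\ge U_i(X_i)$. Every player therefore weakly prefers each of these equilibrium outcomes to keeping her own risk.
\end{remark}

\section{Conclusion}\label{sec:concl}

The measure that normalizes prices determines which preferences P\&C can serve. With full support, continuous prices and monetary utilities, the followers' utilities must be weak$^\ast$-continuous. With a norm-compact support, continuous prices serve all Fatou utilities on a compact menu, and surcharge schedules serve all admissible utilities on any menu. On a compact menu, no other support delivers the benchmark payoffs for all Fatou utilities in every order of play. The analysis retains bounded risks, complete information and pure strategies.

\appendix

\section{Willingness to pay}\label{app:wtp}
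\begin{proof}[Proof of Lemma~\ref{lem:wtp}]
The function $\psi(t):=U_i(Y-t)$ is continuous and strictly decreasing. By monotonicity,
\[
\psi\big(\essinf(Y-Z)\big)\ge U_i(Z)\ge\psi\big(\esssup(Y-Z)\big).
\]
So $\pi_i(Y,Z)=\psi^{-1}(U_i(Z))$ exists, is unique, and satisfies (i) and the bounds in (ii). Cash invariance in $Y$ follows from uniqueness. If $Y\ge Y'$, then $U_i(Y-\pi_i(Y',Z))\ge U_i(Z)$, and (i) gives $\pi_i(Y,Z)\ge\pi_i(Y',Z)$. Part (iii) holds because $\psi^{-1}$ is continuous and strictly decreasing and $t\mapsto U_i(Z+t)$ is continuous.
\end{proof}

\section{Semicontinuous functions}\label{app:usc}
\begin{proof}[Proof of Lemma~\ref{lem:usc}]
(i) The insertion theorem \citep{katetov,tong} states that if $f\le g$ are real functions on a normal space, with $f$ upper and $g$ lower semicontinuous, then $f\le h\le g$ for some continuous $h$. Apply it with $g=f$ on $T$ and $g=\sup_Kf$ elsewhere. This $g$ is lower semicontinuous because $T$ is closed and $f|_T$ is continuous.

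(ii) The function $h_m(x):=\sup_y\{f(y)-m\,d(x,y)\}$ is $m$-Lipschitz, is at least $f$, and decreases in $m$. Only points with $d(x,y)\le(\sup f-\inf f)/m$ matter in the supremum, so upper semicontinuity gives $h_m(x)\to f(x)$.

(iii) The function $\bar f(x):=\lim_{\varepsilon\downarrow0}\sup\{f(y):d(y,x)<\varepsilon\}$ is bounded and usc, and $\bar f\ge f$. Suppose that $\bar f(x)>f(x)$ for some $x$. By (i), some continuous $h\ge\bar f$ has $h(x)=\bar f(x)$. Then $f-h-d(\cdot,x)$ is strictly negative everywhere. It tends to zero along a sequence $x^m\to x$ with $f(x^m)\to\bar f(x)$, so it has no maximum. This contradiction shows that $f=\bar f$.
\end{proof}

\section{Law invariance and weak$^\ast$ continuity}\label{app:collapse}
\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Put $R=-X$, $J=\{Y:0\le Y\le R\}$ and $u(Y)=U(-Y)$.

\emph{Step 1 (averaging on a cell).} Let $Y\in J$, and let $C$ be an event of positive probability on which $Y\le a\le R$ for a constant $a$. The atomless space $(C,\Pb(\cdot\mid C))$ carries an i.i.d.\ sequence $(Y^m)$ with the conditional law of $Y$. Set $Y^m=Y$ outside $C$. Then $Y^m$ lies in $J$ and has the law of $Y$. The variables $(Y^m-\E[Y\mid C])1_C$ are orthogonal and uniformly bounded. They therefore tend to zero weakly in $L^2$, and also weak$^\ast$, since $L^2$ is dense in $L^1$. By continuity, replacing $Y$ on $C$ by $\E[Y\mid C]$ does not change $u(Y)$.

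\emph{Step 2 (moving mass between cells).} Let $R_0=\sum_la_l1_{C_l}\le R$ be a finite sum, with $a_l>0$ and disjoint events $C_l$ of positive probability. By Step~1, for $0\le Y\le R_0$ we have $u(Y)=f(z)$, where $z_l=\E[Y1_{C_l}]$ and $f$ is continuous on the box $Q=\prod_l[0,a_l\Pb(C_l)]$.

Suppose that two coordinates $z_l$ and $z_{l'}$ lie strictly inside their ranges, and put $a=\min\{a_l,a_{l'}\}$. For small $\varepsilon>0$, the vector $z$ is realized by some $0\le Y\le R_0$ of the following form in each of these two cells: it equals $a$ on a set of probability $\varepsilon$, equals $0$ on another such set, and is constant on the rest. Exchange the values $a$ and $0$ on two subsets of equal probability $\theta\le\varepsilon$, one in each cell. This preserves the law of $Y$ and changes $z$ by $\pm a\theta(\mathbf e_l-\mathbf e_{l'})$, where $\mathbf e_l$ is the $l$th unit vector and either sign can be chosen.

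So $f$ is locally constant on the relative interior of every segment in $Q$ with direction $\mathbf e_l-\mathbf e_{l'}$, and by continuity it is constant on the segment. Two points of $Q$ with the same coordinate sum are joined by finitely many such segments: move mass from a coordinate above its target to one below its target until one of them is correct, and repeat. Hence $u(Y)$ depends only on $\E[Y]$ for $0\le Y\le R_0$.

\emph{Step 3 (approximation).} Let $Y,Y'\in J$ have the same expectation. If it is zero, both vanish. Otherwise put $R_m=2^{-m}\lfloor2^mR\rfloor$. The variables $\min\{Y,R_m\}$ and $\min\{Y',R_m\}$ converge in norm to $Y$ and $Y'$. For large $m$, scale down the one with the larger expectation so that the expectations agree. The scale factor tends to one. By Step~2 the two resulting variables have the same value of $u$, and passing to the limit gives $u(Y)=u(Y')$.
\end{proof}

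\end{document}
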